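# Dimension-free classification via expand-and-sparsify representation, and the sparsity it requires

Claude

*Autonomous unpublished manuscript*

## Abstract

An *expand-and-sparsify* (EaS) representation encodes a point of $\mathcal S^{d-1}$ by $m$ bits, about $k$ of which are on. For data on a $d_0$-dimensional manifold, Sinha [2024] proved that Gaussian directions with empirical $k$-thresholding yield a classifier with the minimax rate. Both his risk bound and his requirement on $k$ involve constants that may be exponential in $d$. We remove $d$ from both, using the same data-independent directions and a new linear read-out. On a manifold of reach $\rho$, sparsity $k=(\log n)^{1/\rho^2+\varepsilon}$ gives excess risk $O(n^{-\beta(1+\alpha)/(2\beta+d_0)})$ uniformly in $d$, where $\beta$ is the Hölder exponent and $\alpha\ge0$ the margin exponent. We also prove that the exponent $1/\rho^2$ is sharp. For every $d_0$ and $\rho<1$, if $k\le(\log n)^{1/\rho^2-\varepsilon}$, then no read-out of the code attains any polynomial rate uniformly in $d$, whichever data-independent distribution generates the directions.

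## 1 Introduction

A non-parametric classifier predicts the label of $x$ from the labels of nearby training points. An EaS representation, modeled on the olfactory circuit of the fly, supplies such neighborhoods through random projections. Unit $j\in[m]$ has a random direction $\theta_j$ and fires when $\theta_j\cdot x$ is large. The inputs that make it fire form its *response region* $C_j$. Under empirical $k$-thresholding, each unit is calibrated to fire on a fraction $k/m$ of a sample.

Suppose the data lie on a $d_0$-dimensional manifold of reach $\rho$, and $\eta(x)=\Pr(y=1|x)$ is $(L,\beta)$-smooth. Sinha [2024, Theorem 4.2] bounds the excess risk of an EaS classifier by

$$2\left(\sqrt{\frac{2m}{\alpha_d kn}}+4L\Big(\frac{2k}{c_1m}\Big)^{\beta/d_0}\right),\qquad\text{provided } k\ge c'_d\log(m/\delta).$$

The constants $\alpha_d$ and $c'_d$ come from the probability that a Gaussian vector lands within distance $\rho/2$ of the manifold, which is rare in high dimension. That paper names the dependence on $d$ as a limitation and proposes data-dependent directions as a possible remedy.

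We show that the directions need not change. A useful direction can be far from the manifold, as long as $z\mapsto\theta\cdot z$ has a well-shaped peak on it. Such peaks occur with a probability that can be bounded without reference to $d$, and they can be recognized from the training inputs.

Our contributions are as follows.

- **A dimension-free guarantee.** We give a linear classifier on the code whose risk bound has an absolute constant in place of $\alpha_d$. The conditions on $k$, $m$ and $n$ can be met independently of $d$ (Theorem 3.6).
- **Fast rates.** Under a margin condition, the classifier attains $n^{-\beta(1+\alpha)/(2\beta+d_0)}$ with $k=(\log n)^{1/\rho^2+\varepsilon}$ and $m=o(n)$. If the manifold has bounded third derivatives, $k=O(\log n)$ suffices (Corollary 3.7).
- **A matching lower bound.** The exponent $1/\rho^2$ cannot be lowered. Moreover, a guarantee under a condition of the form $k\ge c'_d\log n$ forces $c'_d$ to be exponential in $d$ (Theorem 4.3 and Corollary 4.4).

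Section 2 reviews earlier work, section 3 analyzes the algorithm, section 4 gives the lower bound, and section 5 concludes. Full proofs are in the Appendix.

## 2 Related work

Audibert and Tsybakov [2007, Theorem 3.5] identified $\beta(1+\alpha)/(2\beta+d_0)$ as the minimax exponent for classification in dimension $d_0$ under a strong density assumption, when $\alpha\beta\le d_0$. We use their peeling argument. Nearest neighbor methods adapt to intrinsic dimension and to the margin [Kpotufe, 2011, Chaudhuri and Dasgupta, 2014], but they use distances to the test point. Our question is whether a sparse binary code with data-independent directions can match them.

Dasgupta and Tosh [2020] introduced $k$-thresholding, together with the strategy of covering the manifold by the response regions of "good" directions. We follow that strategy with a different notion of good. Their approximation theorem for Gaussian directions (Theorem 8) also needs $k\ge c'_d\log(m/\delta)$. Their Theorem 9 is free of $d$, but draws the directions from the manifold itself. The empirical thresholds and the classification analysis are due to Sinha [2024], the closest work to ours. More recently, Sinha and Tosh [2026] obtained density and mode estimation rates governed by $d$. Asghari et al. [2026] studied learned directions, mainly empirically, motivated by the exponential widths in existing theory.

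Our analysis normalizes a Gaussian process around a candidate maximizer. This device comes from Taylor et al. [2005], and our $\kappa^2=\rho^{-2}-1$ plays the role of their critical variance. Chaining over secants to remove $d$ is familiar from random embeddings of manifolds [Clarkson, 2008, Eftekhari and Wakin, 2015]. Ota [2026] gives dimension-free diameter bounds for the near-maximizers of a Gaussian process. Those bounds concern a typical direction, whereas we need the rare directions that peak near a prescribed point.

## 3 Algorithm

Let $(x_i,y_i)_{i=1}^n$ be i.i.d. in $\mathcal S^{d-1}\times\{0,1\}$, with $x_i\sim\mu$. We call $\eta$ *$(L,\beta)$-smooth*, for $0<\beta\le1$, if $|\eta(x)-\eta(x')|\le L\|x-x'\|^\beta$ on the support of $\mu$. With $g_*=\mathbb I[\eta\ge1/2]$, the excess risk of $g$ is

$$\mathcal E(g)=\int|2\eta-1|\,\mathbb I[g\ne g_*]\,d\mu .$$

Fix integers $1\le k\le m$ and put $\ell=\lceil nk/m\rceil$. Let the rows $\theta_1,\dots,\theta_m$ of $\Theta$ be i.i.d. $N(0,I_d)$, and let $\tau_j$ be the $\ell$-th largest of $\theta_j\cdot x_1,\dots,\theta_j\cdot x_n$. Define

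$$h(x)[j]=\mathbb I[\theta_j\cdot x\ge\tau_j],\qquad C_j=\{x:h(x)[j]=1\}.\tag{1}$$

This is the representation $h_2$ of Sinha [2024], which does not depend on the lengths of the rows. Unit $j$ is active at $x$ exactly when fewer than $\ell$ training inputs have a strictly larger projection than $x$.

The *peak* $p_j$ of unit $j$ is a training input maximizing $\theta_j\cdot x_i$. With $\Lambda=\log n$, we test each training input for

$$\Lambda^{-1}\|x_i-p_j\|^2\ \le\ \tau_j-\theta_j\cdot x_i\ \le\ \Lambda\|x_i-p_j\|^2 .\tag{2}$$

The *radius* $R_j$ is the largest $\|x_i-p_j\|$ among inputs that fail (2), or $0$ if none fails. Every training input in $C_j$ other than $p_j$ fails, so all of them lie within $R_j$ of $p_j$.

> **Algorithm 1.**
>
> **Train.** Draw $\Theta$. For each $j$, compute $\tau_j$, $R_j$ and the mean $\hat\eta_j$ of the training labels in $C_j$. Rank the units by increasing $R_j$, breaking ties by index.
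>
> **Infer.** If $h(x)=0$, return $g(x)=0$. Otherwise let $j(x)$ be the first active unit in the ranking, and return $g(x)=\mathbb I[\hat\eta_{j(x)}\ge1/2]$.

There is no sample splitting, and inference uses only $h(x)$. In fact $g$ is a linear threshold function of $h(x)$: give the unit of rank $i$ the weight $\pm2^{-i}$, according to its majority label.

### 3.1 Manifold assumption

Let $M\subset\mathcal S^{d-1}$ be the support of $\mu$, and let $0<\rho\le1$. We assume:

- **(A1)** $c_1t^{d_0}\le\mu(B(x,t))\le c_2t^{d_0}$ for all $x\in M$ and $0<t\le r_0$.
- **(A2)** Each $x\in M$ has a $d_0$-dimensional subspace $T_x\perp x$ with $\operatorname{dist}(z-x,T_x)\le\|z-x\|^2/(2\rho)$ for all $z\in M$.

By Federer's criterion (Appendix A), (A2) holds for every $d_0$-dimensional submanifold of the sphere with reach at least $\rho$, with or without boundary. So the assumptions of Sinha [2024] imply ours. We also treat the following optional condition, which compact $C^3$ submanifolds satisfy by Taylor's theorem.

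- **(A3)** Each $x\in M$ has a subspace $E_x$ of dimension at most $d_1$ with $\operatorname{dist}(z-x,E_x)\le K_3\|z-x\|^3$ for all $z\in M$.

Fix $\varepsilon>0$ and $0<\delta<1$. In this section $C$ and $c$ denote positive constants depending only on $d_0,c_1,c_2,r_0,\rho,\varepsilon$, and on $d_1,K_3$ when (A3) is used. **They never depend on $d$.** Put

$$\kappa=\sqrt{\rho^{-2}-1},\quad r=\Big(\frac{4k}{c_1m}\Big)^{1/d_0},\quad r_-=\Big(\frac{k}{2c_2m}\Big)^{1/d_0},\quad b=\log\frac{3mn}{\delta}.$$

Throughout the section we assume, with $C$ large enough,

$$r\le\min(r_0,1),\qquad nk/m\ge C\,b^{1+3d_0}.\tag{3}$$

In particular $n$ exceeds a large constant, and we may take $\Lambda\ge25$.

### 3.2 Bounding the probability of a useful direction

Fix $x\in M$. For $z\in M$ put $s=\|z-x\|$. Decompose orthogonally

$$z-x=-\tfrac{s^2}{2}\,x+t(z)+u(z),\qquad \theta=ax+v+G,$$

where $t(z),v\in T_x$, and $u(z),G$ are orthogonal to both $x$ and $T_x$. For $\theta\sim N(0,I_d)$, the components $a,v,G$ are independent standard Gaussians. By (A2), $\|u(z)\|\le\kappa s^2/2$. Moreover,

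$$\theta\cdot(x-z)=as^2/2-v\cdot t(z)-G\cdot u(z).\tag{4}$$

Thus $\theta$ peaks near $x$ if $v$ is small and the first term dominates the last. Define

$$\bar u(z)=\frac{2u(z)}{\max(s,r_-)^2},\qquad Y(\sigma)=\sup_{z\in M\cap B(x,\sigma)}|G\cdot\bar u(z)|.$$

**Lemma 3.1.** *Let $\sigma\ge r_-$ and $J(\sigma)=1+\lceil\log_2(\sigma/r_-)\rceil$. With probability at least $3/4$,*

$$Y(\sigma)\le C+\kappa\sqrt{2\log(4J(\sigma))}.$$

*Under (A3), $Y(2)\le C$ with probability at least $3/4$.*

***Sketch of proof:*** At each dyadic scale, the vectors $\bar u(z)$ have bounded Gaussian width. Different scales may use different ambient directions, but there are only $J(\sigma)$ scales.

**Definition 3.2.** The direction $\theta$ *exposes $x$ at level $A$* if

$$A\le a\le A+1,\qquad\|v\|\le r_-/8,\qquad Y(2)\le A-1,\qquad Y(Ar)\le A/4 .$$

Set $\Gamma=\min\{(\log n)^{\kappa^2+\varepsilon},\,e^{Cd}\}$ in general, and $\Gamma=1$ under (A3).

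**Lemma 3.3.** *There is a level $A\in[5,\Lambda/4]$ at which each fixed $x\in M$ is exposed with probability at least $ck/(m\Gamma)$.*

### 3.3 Bounding the size of the selected response region

An exposing direction gives an active unit of small radius.

**Lemma 3.4.** *Suppose $B(x,r)$ contains at least $\ell$ training inputs and $B(x,r_-)$ contains fewer than $\ell$. If $\theta_j$ exposes $x$ at a level $A\in[5,\Lambda/4]$, then $x\in C_j$ and $R_j\le4r$.*

The algorithm might select a different unit, whose region could have a distant piece that the sample missed. The two-sided test (2) guards against this.

**Lemma 3.5.** *Fix $x\in M$. With probability at least $1-4mne^{-4b}$, every $j$ with $x\in C_j$ and $R_j\le4r$ satisfies $\|x-p_j\|\le5r$.*

### 3.4 Convergence rate

These lemmas give our main result.

**Theorem 3.6.** *Assume (A1), (A2) and (3), and let $\eta$ be $(L,\beta)$-smooth. Suppose $k\ge C\,\Gamma\log(2/\delta)$. In every dimension $d$, it suffices for this that*

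$$k\ \ge\ C(\log n)^{1/\rho^2-1+\varepsilon}\log(2/\delta).$$

*Then, with probability at least $1-\delta$ over $\Theta$ and $x_1,\dots,x_n$, Algorithm 1 satisfies*

$$\mathbb E_{y_1,\dots,y_n}\mathcal E(g)\le\Psi+\delta,\qquad\text{where }\ \Psi=\sqrt{\frac m{kn}}+18L\Big(\frac{4k}{c_1m}\Big)^{\beta/d_0}.$$

*If the margin condition $\mu\{0<|\eta-1/2|\le t\}\le C_0t^\alpha$ holds for all $t>0$, then on the same event*

$$\mathbb E_{y_1,\dots,y_n}\mathcal E(g)\le K_\alpha C_0\Psi^{1+\alpha}+\delta,$$

*where $K_\alpha$ depends only on $\alpha$.*

**Corollary 3.7.** *Assume (A1), (A2), $(L,\beta)$-smoothness and the margin condition, which always holds with $\alpha=0$, $C_0=1$. Take $k=\lceil(\log n)^{1/\rho^2+\varepsilon}\rceil$ and $m=\lceil kn^{d_0/(2\beta+d_0)}\rceil$. Then for all $n\ge2$ and all $d$,*

$$\mathbb E\,\mathcal E(g)\le C'n^{-\frac{\beta(1+\alpha)}{2\beta+d_0}},$$

*with $C'$ independent of $n$ and $d$. Under (A3), the same holds with $k=\lceil C(1+\alpha)\log n\rceil$.*

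*Remark* 3.8. With $\alpha=0$, this is the rate of Sinha [2024, Corollary 4.3], made uniform in $d$. With $\alpha>0$, it is the faster rate of Audibert and Tsybakov [2007]. The term $e^{Cd}$ in $\Gamma$ preserves the earlier logarithmic sparsity for fixed $d$. Condition (3) has a higher power of the logarithm than the sample size condition in Lemma B.3 of Sinha [2024]. This costs nothing at the optimal $m$, where $nk/m$ is a power of $n$.

## 4 Inability to learn with sparser codes

We now show that the power of $\log n$ in Corollary 3.7 is necessary. Fix $d_0\ge1$, $0<\rho<1$, $L>0$, $0<\beta\le1$ and $0<\varepsilon<\kappa^2$. In this section constants depend only on these parameters. We bend a great sphere near its pole at $J$ scales, using a new direction at each scale.

Let $\epsilon>0$ be a small constant, let $Q$ be a large constant chosen after $\epsilon$, and put $\kappa_1=(1-\epsilon)\kappa$. Take unit vectors $e_1,\dots,e_J\in\mathbb R^{d-d_0-1}$ with pairwise inner products at most $\epsilon$. For $J\ge2$ they exist when $d-d_0-1\ge4\epsilon^{-2}\log J$, by Hoeffding's inequality for random sign vectors. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/3,2/3]$.

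Write points of $S=\mathcal S^{d_0}$ as $\xi=(\cos t,\ \omega\sin t)$, with $t\in[0,\pi]$ and $\omega\in\mathcal S^{d_0-1}$. Define

$$w(t)=\kappa_1(1-\cos t)\sum_{j=1}^J\chi\Big(\frac{\log(1/t)}Q-j\Big)e_j,\qquad F(\xi)=\Big(\cos t,\ \omega\sqrt{\sin^2t-\|w(t)\|^2},\ w(t)\Big),$$

with $w(0)=0$. Put $\sigma_0=e^{-(J+1)Q}$ and $\sigma=\sigma_0^2$. Then $F$ maps into $\mathcal S^{d-1}$, and $F(\xi)=(\xi,0)$ unless $\sigma_0<t<e^{-Q}$. Let $\lambda$ be the uniform distribution on $S$, and let $U$ be the cap $\{t\le3\sigma\}$.

**Lemma 4.1.** *For $Q$ large enough, uniformly in $J$ and $d$, $F$ is a $2$-bi-Lipschitz smooth embedding and $F(S)$ has reach at least $\rho$. The image of $\lambda$ satisfies (A1) with constants depending only on $d_0$.*

Few directions rank any point of $U$ near the top.

**Lemma 4.2.** *For suitable $\epsilon$ and $Q$, there is $u_0=c\sigma^{d_0}\le1$ such that for $\theta\sim N(0,I_d)$,*

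$$\Pr\Big(\exists\,\xi\in U:\ \lambda\{\xi':\theta\cdot F(\xi')>\theta\cdot F(\xi)\}<u_0\Big)\le C\sigma^{d_0}J^{-\kappa^2+\varepsilon}.$$

Points of $U$ are therefore often left with the zero code, which leads to the lower bound.

**Theorem 4.3.** *Let $J\ge2$, $d\ge C\log J$, $1\le k\le n$ and $k\le m\le kn$. Let the rows in (1) be i.i.d. from any distribution $\nu$ on $\mathbb R^d\setminus\{0\}$. There are a rotated copy of the distribution in Lemma 4.1 and an $(L,\beta)$-smooth $\eta$ such that every classifier $g=f\circ h$ satisfies*

$$\mathbb E\,\mathcal E(g)\ge k^{-1}\exp\big(-CJ-CkJ^{\,1-1/\rho^2+\varepsilon}\big).$$

*Here $f$ may depend on $\Theta$, the training set and the distribution. If $m\ge ke^{CJ}$, the bound holds for every classifier that is constant on $\{h=0\}$.*

The restriction $m\le kn$ only says that the target firing rate $k/m$ is at least $1/n$, the smallest rate that (1) can produce on the sample.

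**Corollary 4.4.** *In the setting of Theorem 4.3:*

*(i) For $d\ge C\log(2k)$, the worst-case expected excess risk is at least $\exp(-Ck^{\rho^2+\varepsilon})$. If $k\le(\log n)^{\gamma}$ for a fixed $\gamma<1/\rho^2$, it is $n^{-o(1)}$, already in dimension $O(\log\log n)$.*

*(ii) Fix $d\ge C$. If $k\le K\log n$ and the worst-case expected excess risk is $O(n^{-a})$ for some $a>0$, then $K\ge c\,a\,e^{cd}$.*

*Remark* 4.5. Algorithm 2 of Sinha [2024] is constant on $\{h=0\}$, and its optimal $m/k$ tends to infinity. So (ii) applies to it. Taking $\delta=1/n$ in its guarantee shows that $c'_d$ must be exponential in $d$.

## 5 Conclusions, limitations and future work

Thresholded Gaussian codes support minimax classification on manifolds uniformly in the ambient dimension. On manifolds of reach $\rho<1$, the sparsity this requires is $(\log n)^{1/\rho^2+o(1)}$.

The constant in our requirement on $k$ can still be exponentially large in $d_0$ and $1/\rho^2$. The choice of $m$ uses $\beta$ and $d_0$, and we have not evaluated the algorithm empirically. The lower bound concerns i.i.d. rows with a common firing rate, and leaves open what dependent rows or unequal rates can achieve.

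## A Standard results

**Federer's criterion** [Federer, 1959, Theorem 4.18]. A closed set $M$ has reach at least $\rho$ if and only if $\operatorname{dist}(z-x,\operatorname{Tan}(M,x))\le\|z-x\|^2/(2\rho)$ for all $x,z\in M$. For a submanifold, the tangent cone $\operatorname{Tan}(M,x)$ is contained in the tangent space, and equals it away from the boundary.

The following can be found in Vershynin [2018]. Here $G$ is a standard Gaussian vector, and $\mathcal N(V,t)$ is the number of balls of radius $t$ needed to cover $V$.

- **Dudley.** If $0\in V$, then $\mathbb E\sup_{u\in V}|G\cdot u|$ is at most an absolute constant times $\int_0^\infty\sqrt{\log\mathcal N(V,t)}\,dt$.
- **Concentration.** If $f$ is $K$-Lipschitz, then $\Pr(f(G)>\mathbb Ef(G)+Kt)\le e^{-t^2/2}$ for $t\ge0$.
- **Slepian.** If two centered Gaussian vectors have equal variances, and the first has entrywise smaller covariances, then its maximum is stochastically larger.

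## B Proofs from section 3

### B.1 Proof of Lemma 3.1

After a change of constants, (A1) holds for all radii up to $6$. By a packing argument, for $\sigma'\le4$ and $0<t\le1$, the set $M\cap B(x,\sigma')$ is covered by $Ct^{-d_0/2}$ balls of radius $\sqrt t\,\sigma'$ centered in $M$.

Let $V=\{2u(z)/\sigma'^2:z\in M\cap B(x,\sigma')\}$. It contains $0$ and lies in $B(0,1/\rho)$. Consider one covering ball, with center $z_0$. By (A2) at $z_0$, its points in $M$ are within $t\sigma'^2/(2\rho)$ of $z_0+T_{z_0}$. The map $u$ is affine and $1$-Lipschitz. So the corresponding part of $V$ is within $t/\rho$ of an affine space of dimension at most $d_0$. Its projection on that space lies in a ball of radius $1/\rho$, which is covered by $(3/t)^{d_0}$ balls of radius $t/\rho$. Hence

$$\mathcal N(V,2t/\rho)\le Ct^{-d_0/2}(3/t)^{d_0},$$

and Dudley's bound gives $\mathbb E\sup_{u\in V}|G\cdot u|\le C$.

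Let $\sigma_i=2^ir_-$. Split $M$ into the shell $\{s\le\sigma_0\}$ and the shells $\{\sigma_{i-1}<s\le\sigma_i\}$, $i\ge1$. Non-empty shells have $\sigma_i\le4$. On shell $i$, $\bar u(z)$ is $2u(z)/\sigma_i^2$ times a factor in $[1,4]$. So the supremum of $|G\cdot\bar u|$ over the shell has mean at most $C$. It is $\kappa$-Lipschitz in $G$, because $\|\bar u\|\le\kappa$. Concentration and a union bound over the first $J(\sigma)$ shells prove the first claim.

Under (A3), let $E$ be the projection of $E_x$ on $(T_x\oplus\mathbb Rx)^\perp$. Write $\bar u=\bar u'+\bar u''$ with $\bar u'\in E$ and $\bar u''\perp E$. With probability at least $7/8$,

$$\sup|G\cdot\bar u'|\le\kappa\|P_EG\|\le\kappa\sqrt{8d_1}.$$

On shell $i$ we have $\|\bar u''\|\le2K_3\sigma_i$. Projections do not increase covering numbers, so the supremum of $|G\cdot\bar u''|$ on that shell has mean at most $C$. It exceeds $C+t$ with probability at most $\exp(-t^2/(8K_3^2\sigma_i^2))\le8K_3^2\sigma_i^2/t^2$. Since $\sum\sigma_i^2\le64/3$ over non-empty shells, a constant $t$ makes the total at most $1/8$. ∎

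### B.2 Proof of Lemma 3.3

Since $r/r_-$ is constant, $J(Ar)\le C\log A$ for $A\ge5$. By Lemma 3.1, there is a constant $A_0\ge5$ such that $\Pr(Y(Ar)\le A/4)\ge3/4$ for every $A\ge A_0$.

By (3), $m/k\le n$, so $J(2)\le C\log n$. For $C$ large enough, each of the following levels satisfies $A\ge A_0$ and $\Pr(Y(2)\le A-1)\ge3/4$:

- $A=C+\kappa\sqrt{2\log\log n}$, by Lemma 3.1;
- $A=C+2\kappa\sqrt d$, by $Y(2)\le\kappa\|G\|$ and Markov's inequality for $\|G\|^2$;
- $A=C$ under (A3), by Lemma 3.1.

Take the smallest available level. Then $e^{(A+1)^2/2}\le C\Gamma$, and $A\le\Lambda/4$ because $n$ is large. By independence of $a$, $v$ and $G$, the probability of exposure is at least

$$\frac{e^{-(A+1)^2/2}}{\sqrt{2\pi}}\cdot c\,r_-^{d_0}\cdot\frac12\ \ge\ \frac{c'k}{m\Gamma}.\qquad∎$$

### B.3 Proof of Lemma 3.4

Write $\Delta(z)=\theta_j\cdot(x-z)$. From (4), Definition 3.2 and $A\ge5$,

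$$\begin{aligned}
\tfrac38s^2\le\Delta(z)&\le(A+1)s^2&&\text{if }s\ge r_-,\\
\Delta(z)&\le\tfrac58(A+1)r^2\le\tfrac34Ar^2&&\text{if }s\le r,\\
\Delta(z)&\ge\tfrac18(3A-1)s^2\ge\tfrac13As^2&&\text{if }r\le s\le Ar.
\end{aligned}$$

By the first line, every input with a larger projection than $x$ lies in $B(x,r_-)$. There are fewer than $\ell$ of these, so $x\in C_j$. At least $\ell$ inputs lie in $B(x,r)$, so the second line gives $0\le\theta_j\cdot x-\tau_j\le\frac34Ar^2$.

For $s\ge2r$ we have $\Delta(z)\ge\frac43Ar^2$, by the third line if $s\le Ar$ and by the first otherwise. Thus $\tau_j-\theta_j\cdot z$ lies between $\frac7{16}\Delta(z)$ and $\Delta(z)$, and

$$\tfrac{21}{128}s^2\le\tau_j-\theta_j\cdot z\le(A+1)s^2\qquad\text{for }s\ge2r.\tag{5}$$

Since $\theta_j\cdot p_j\ge\tau_j$, it follows that $\|p_j-x\|<2r$.

Now suppose $\|z-p_j\|>4r$. Then $s>2r$ and $\frac12\le s/\|z-p_j\|\le\frac32$. By (5),

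$$\frac{\tau_j-\theta_j\cdot z}{\|z-p_j\|^2}\in\Big[\frac{21}{512},\ \frac94(A+1)\Big]\subset[\Lambda^{-1},\Lambda].$$

So every input farther than $4r$ from $p_j$ passes (2). ∎

### B.4 Proof of Lemma 3.5

Put

$$\gamma=\frac{c_1}{18^{d_0}c_2},\qquad\zeta_0=\Big(\frac{4b}{c_1n}\Big)^{1/d_0},\qquad\zeta_1=\frac{5\Lambda^2\zeta_0}\gamma,\qquad H=\frac{\sqrt{2b}}\rho.$$

By (3) and $\Lambda\le b$, we have $(\zeta_1/r)^2\le c\,b^{-2}$, where $c$ is as small as we like once the constant in (3) is large. Hence $\zeta_1\le\min(r,2\rho\gamma)$ and $H\zeta_1^2\le r^2/\Lambda$.

Let $v_j$ be the projection of $\theta_j$ on $T_x$. Consider three events.

1. $|(\theta_j-v_j)\cdot(x_i-x)|\le H\|x_i-x\|^2$ for all $i,j$.
2. Some input lies in $B(x,\zeta_0)$.
3. For each $j$, some input $x_i\in B(x,\zeta_1)$ has $|v_j\cdot(x_i-x)|\ge\gamma\zeta_1\|v_j\|$.

Given $x_i$, the variable $(\theta_j-v_j)\cdot(x_i-x)$ is centered Gaussian with standard deviation at most $\|x_i-x\|^2/(2\rho)$. So the first event fails with probability at most $2mne^{-4b}$. By (A1), the second fails with probability at most $e^{-4b}$.

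For the third, condition on $v_j$, which is almost surely non-zero. Consider the points of $M\cap B(x,\zeta_1)$ that violate its inequality. By (A2), they lie within $2\gamma\zeta_1$ of a $(d_0-1)$-dimensional disc of radius $\zeta_1$. They are therefore covered by $(3/\gamma)^{d_0-1}$ balls of radius $6\gamma\zeta_1$ centered in $M$, and have mass at most

$$(3/\gamma)^{d_0-1}c_2(6\gamma\zeta_1)^{d_0}=c_1\zeta_1^{d_0}/3 .$$

The rest of $B(x,\zeta_1)$ has mass at least $\frac23c_1\zeta_1^{d_0}\ge4b/n$. So the third event fails with probability at most $me^{-4b}$.

Assume all three events hold. Suppose that $x\in C_j$, $R_j\le4r$ and $D:=\|x-p_j\|>5r$. Every input $x_i\in B(x,\zeta_1)$ then has $4r<\frac45D\le\|x_i-p_j\|\le\frac65D$, so it passes (2). Put $f=\theta_j\cdot x-\tau_j\ge0$. Combining (2), the first event and $H\zeta_1^2\le D^2/(25\Lambda)$ gives

$$f+\frac{D^2}{2\Lambda}\le v_j\cdot(x-x_i)\le f+2\Lambda D^2\qquad\text{for all }x_i\in B(x,\zeta_1).$$

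These inner products are therefore positive, and any two are within a factor $4\Lambda^2$ of each other. But by the second event one is at most $\zeta_0\|v_j\|$, and by the third another is at least $5\Lambda^2\zeta_0\|v_j\|$. This is a contradiction. ∎

### B.5 Proof of Theorem 3.6 and Corollary 3.7

Call $x$ *served* if $h(x)\ne0$ and all training inputs in $C_{j(x)}$ are within $9r$ of $x$. This property does not depend on the labels.

Fix $x\in M$. By (A1), $n\mu(B(x,r))\ge2\ell$ and $n\mu(B(x,r_-))\le\ell/2$. By Chernoff's bounds, the counting hypotheses of Lemma 3.4 fail with probability at most $2e^{-\ell/6}\le2e^{-4b}$. By Lemma 3.3, the probability that no row exposes $x$ is at most $e^{-ck/\Gamma}\le\delta^2/2$.

Outside these events, some active unit has radius at most $4r$, and hence $R_{j(x)}\le4r$. On the event of Lemma 3.5, $x$ is then served. Therefore

$$\Pr(x\text{ is not served})\le\delta^2/2+6mne^{-4b}\le\delta^2 .$$

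By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the unserved points have mass at most $\delta$. Fix such $\Theta$ and inputs. The unserved points contribute at most $\delta$ to $\mathcal E(g)$.

At a served point, $\hat\eta_{j(x)}$ averages at least $\ell$ independent labels, each with mean within $9Lr^\beta$ of $\eta(x)$. So $\mathbb E|\hat\eta_{j(x)}-\eta(x)|\le\Psi/2$. The first bound follows, because

$$|2\eta(x)-1|\,\mathbb I[g(x)\ne g_*(x)]\le2|\hat\eta_{j(x)}-\eta(x)|.$$

If $|\eta(x)-1/2|=t>\Psi$ at a served point, the bias is at most $t/2$. By Hoeffding's inequality, $g(x)\ne g_*(x)$ has probability at most $e^{-\ell t^2/2}\le e^{-t^2/(2\Psi^2)}$. Split the served points into $0<t\le\Psi$ and $2^{i-1}\Psi<t\le2^i\Psi$ for $i\ge1$. Their total contribution is at most

$$2C_0\Psi^{1+\alpha}\Big(1+\sum_{i\ge1}2^{i(1+\alpha)}e^{-4^{i-1}/2}\Big)=:K_\alpha C_0\Psi^{1+\alpha}.$$

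For the corollary, apply the theorem with $\varepsilon/2$ and $\delta=n^{-(1+\alpha)}$. Its conditions hold once $n$ exceeds a constant independent of $d$, and $\Psi=O(n^{-\beta/(2\beta+d_0)})$. The failure event adds at most $\delta$ to the expectation. Smaller $n$ are absorbed in $C'$. ∎

## C Proofs from section 4

### C.1 Proof of Lemma 4.1

Here $o(1)$ refers to $Q\to\infty$, uniformly in $J$ and $d$. Use normal coordinates $z=t\omega$ at the pole. Let $\Xi(z)$ be the sum in the definition of $w$. Its terms have disjoint supports, so

$$\|\Xi\|\le1,\qquad\|D\Xi\|\le C/(Qt),\qquad\|D^2\Xi\|\le C/(Qt^2).$$

On $t\le e^{-Q}$ it follows that $w$ and $Dw$ are $o(1)$, and that $\|D^2w[v,v]\|\le(\kappa_1+o(1))\|v\|^2$. The middle block of $F$ differs from $\omega\sin t$ by

$$z\,\frac{\sin t}{t}\Big(\sqrt{1-\kappa_1^2\tan^2(t/2)\|\Xi\|^2}-1\Big),$$

whose derivatives of order $i\le2$ are $O(t^{3-i})$.

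Thus $F$ is $o(1)$-close in $C^1$ to the inclusion $\xi\mapsto(\xi,0)$. It is therefore a $(1+o(1))$-bi-Lipschitz smooth embedding, and (A1) follows. Along a unit-speed geodesic $\gamma$ of $S$, we have $(F\circ\gamma)''=(-\gamma,(w\circ\gamma)'')+o(1)$. This has norm at most $\sqrt{1+\kappa_1^2}+o(1)$.

Since $\sqrt{1+\kappa_1^2}<1/\rho$, we can fix $s_1>0$ with

$$\sqrt{1+\kappa_1^2}\,\Big(\frac{s_1}{2\sin(s_1/2)}\Big)^2<\frac1\rho.$$

For $x=F(\xi)$ and $x'=F(\xi')$, consider the ratio $2\operatorname{dist}(x'-x,T_x)/\|x'-x\|^2$. If $\xi,\xi'$ are at geodesic distance at most $s_1$, Taylor's theorem along the geodesic bounds it by $1/\rho$ for large $Q$. For all other pairs, $C^1$-closeness makes it $1+o(1)<1/\rho$, because it is identically $1$ on a great sphere. Federer's criterion completes the proof. ∎

### C.2 Proof of Lemma 4.2

Write $\theta=(D\zeta,G)$, where $\zeta$ is uniform on $S$, $D^2\sim\chi^2_{d_0+1}$, and $G$ is standard Gaussian. These three are independent. Let $\phi$ be the angle from the pole to $\zeta$. We show that the event in the lemma requires both $\phi\le5\sigma$ and $(1+\epsilon)D\ge\kappa_1\max_jG\cdot e_j$. Fix $\xi\in U$.

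**Case 1: $\phi>5\sigma$.** Move from $\xi$ a geodesic distance $\sigma$ toward $\zeta$. The open cap of radius $\sigma$ around the new point lies in $\{t\le5\sigma\}$, where $F$ is the inclusion. All its points are strictly closer to $\zeta$ than $\xi$ is, so they have larger projections. The cap has mass at least $c\sigma^{d_0}$.

**Case 2: $\phi\le5\sigma$ and $\kappa_1G\cdot e_j>(1+\epsilon)D$ for some $j$.** Consider the points $\xi'$ with $e^{-(j+2/3)Q}\le t\le e^{-(j+1/3)Q}$ whose $\omega$ has non-negative inner product with the last $d_0$ coordinates of $\zeta$. They have mass at least $c\sigma_0^{d_0}\ge c\sigma^{d_0}$. For each of them,

$$\begin{aligned}\theta\cdot F(\xi')&\ge D\cos\phi\cos t+(1+\epsilon)D(1-\cos t)\\&\ge D\big[1+\epsilon(1-\cos t)-(1-\cos\phi)\big]>D\ge\theta\cdot F(\xi).\end{aligned}$$

The strict inequality holds for large $Q$, since $1-\cos t\ge\sigma_0^2/4$ and $1-\cos\phi\le13\sigma_0^4$.

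We have $\Pr(\phi\le5\sigma)\le C\sigma^{d_0}$. By independence, it remains to prove

$$\Pr\big((1+\epsilon)D\ge\kappa_1\max_jG\cdot e_j\big)\le CJ^{-\kappa^2+\varepsilon}.\tag{6}$$

By Slepian's inequality we may replace $G\cdot e_j$ by $\sqrt\epsilon Z_0+\sqrt{1-\epsilon}\,Z_j$, with independent standard normals $Z_0,\dots,Z_J$. Let $b_J=\sqrt{2\log J}$. The usual upper and lower Gaussian tail bounds give

$$\Pr(Z_0\le-\kappa b_J)\le J^{-\kappa^2},\qquad\Pr\Big(\max_{j\ge1}Z_j\le(1-\epsilon)b_J\Big)\le e^{-cJ^\epsilon}\le CJ^{-\kappa^2}.$$

Outside these two events, the event in (6) forces $D\ge\kappa_2b_J$, where

$$\kappa_2=\kappa_1\frac{(1-\epsilon)^{3/2}-\kappa\sqrt\epsilon}{1+\epsilon}.$$

For small $\epsilon$ we have $\kappa_2>0$. Since $\mathbb Ee^{(1-\epsilon)D^2/2}\le C$, the probability that $D\ge\kappa_2b_J$ is at most $CJ^{-(1-\epsilon)\kappa_2^2}$. As $\epsilon\to0$, $\kappa_2\to\kappa$, so a small enough $\epsilon$ gives (6). ∎

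### C.3 Proof of Theorem 4.3

Let $O$ be a uniformly random orthogonal matrix, and let $\mu$ be the image of $\lambda$ under $OF$. We prove the bound on average over $O$, through a quantity that does not involve the classifier. Some fixed $O$ then works for all classifiers.

**The labels.** Write the first two coordinates of $\xi\in S$ as $s(\cos\psi,\sin\psi)$. Let $N=\lceil C_*k\sigma^{-3d_0}\rceil$, for a large constant $C_*$, and define

$$\eta(OF(\xi))=\frac12+\frac{\min(L,1)}{4N}\,s\cos N\psi .$$

The function $s\cos N\psi$ is $N$-Lipschitz in $\xi$. By Lemma 4.1 and $\|x-x'\|\le2\|x-x'\|^\beta$, $\eta$ is $(L,\beta)$-smooth. The rotation $\Phi:\psi\mapsto\psi+\pi/N$ preserves $\lambda$ and reverses the sign of $\eta-1/2$. Let

$$I=\{s\ge\cos\sigma,\ |\psi|\le\sigma,\ |\cos N\psi|\ge1/2\}.$$

Then $I\cup\Phi I\subset U$. Since $\psi$ is uniform and independent of $s$,

$$\lambda(I)\ge(\sin\sigma)^{d_0-1}\frac{\sigma}{2\pi}\ge c\sigma^{d_0}.$$

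Draw $\xi$ uniformly from $I$, independently of everything else. Put $X=OF(\xi)$ and $X'=OF(\Phi\xi)$. At both points $|2\eta-1|\ge c/N$. If $h(X)=h(X')$, then $g$ disagrees with $g_*$ at one of them. Hence

$$\mathbb E\,\mathcal E(g)\ge\frac{c\lambda(I)}N\Pr\big(h(X)=h(X')\big)\ge k^{-1}e^{-CJ}\Pr\big(h(X)=h(X')\big).\tag{7}$$

**Case 1: $m\le N\lambda(I)/2$.** On $U$, each bit of the code is the indicator of a halfspace in $\xi$. A halfspace meets each circle on which only $\psi$ varies in an arc. So it separates $\xi$ from $\Phi\xi$ on a set of $\lambda$-measure at most $1/N$. A union bound gives $\Pr(h(X)\ne h(X'))\le m/(N\lambda(I))\le1/2$, and (7) finishes this case.

**Case 2: $m>N\lambda(I)/2$.** Now $n\ge m/k\ge cC_*u_0^{-2}$. For large $C_*$ this gives $\ell\le2nk/m\le nu_0/2$ and $nu_0\ge\sqrt n$.

The direction of $O^\top\theta_1$ is uniform and independent of the unrotated sample, so Lemma 4.2 applies to it. Condition on this direction.

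- Outside the event of that lemma, each point of $U$ activates unit $1$ with probability at most $e^{-nu_0/8}$, by Chernoff's bound.
- For almost every direction, projections have no ties. By exchangeability, $\mathbb E\mu(C_1)=\ell/(n+1)\le2k/m$. We use this bound on the event of the lemma.

Together these give

$$\mathbb E\,\lambda\{\xi'\in U:OF(\xi')\in C_1\}\le C\sigma^{d_0}\Big(\frac kmJ^{-\kappa^2+\varepsilon}+e^{-\sqrt n/8}\Big).$$

Both $\xi$ and $\Phi\xi$ lie in $U$ and have $\lambda$-density at most $1/\lambda(I)$. Also $e^{-\sqrt n/8}\le C/m$, because $m\le n^2$. Therefore

$$\bar q:=\Pr(X\in C_1\text{ or }X'\in C_1)\le\frac Cm\big(kJ^{-\kappa^2+\varepsilon}+1\big).$$

This constant does not depend on $C_*$, so $\bar q\le1/2$ when $C_*$ is large.

Given $O$, $\xi$ and the sample, the units are i.i.d. By Jensen's inequality,

$$\Pr\big(h(X)=h(X')=0\big)\ge(1-\bar q)^m\ge\exp\big(-C-CkJ^{-\kappa^2+\varepsilon}\big).$$

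Substituting in (7) and using $\kappa^2=1/\rho^2-1$ proves the bound. Case 2 uses only that $g$ is constant on $\{h=0\}$, and it applies whenever $m\ge ke^{CJ}$. This proves the last assertion. ∎

### C.4 Proof of Corollary 4.4

For (i), take $J=\lceil k^{\rho^2}\rceil+1$. Then $J$, $\log k$ and $kJ^{1-1/\rho^2+\varepsilon}$ are all at most $Ck^{\rho^2+\varepsilon}$. If $k\le(\log n)^\gamma$ with $\gamma<1/\rho^2$, choose $\varepsilon$ so that $\gamma(\rho^2+\varepsilon)<1$.

For (ii), take $\varepsilon=\kappa^2/2$ and $J=\lfloor e^{d/C}\rfloor$. The lower bound is then at least

$$e^{-CJ}(K\log n)^{-1}\,n^{-CKJ^{-\kappa^2/2}}.$$

Letting $n\to\infty$ gives $a\le CKJ^{-\kappa^2/2}$, which is the claim. ∎
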